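\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\epsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nsw}{\operatorname{NSW}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}\allowdisplaybreaks

\title{Learning the Core in Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hossain, Micha, and Shah introduced a bandit problem in which every pull of one of $K$ arms rewards $N$ agents with different preferences. They measured regret by the Nash social welfare, and asked whether one can bound the total violation of the fairness guarantees that motivate this objective. We answer this question for the \emph{core}. In their model, the total violation over $T$ rounds can be held to $\Ot(\sqrt{KT/N}+K^2)$, which improves as agents are added. If only one agent can be asked for her reward in each round, it can be held to $\Ot(\sqrt{KT})$, with no dependence on $N$. Both leading terms are optimal up to logarithmic factors, and the matching lower bounds hold even when all agents have the same preferences. In this sense, learning to be fair to every coalition is no harder than learning the best arm of a unanimous population.
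\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees a random reward. Over $T$ rounds, she can come within $O(\sqrt{KT})$ of the total reward of the best arm. Hossain, Micha, and Shah~\cite{HMS21} considered the case where the arms are public decisions. In their multi-agent multi-armed bandit (MA-MAB) problem, arm $j$ gives each of $N$ agents $i$ an independent reward with unknown mean $\mu_{i,j}$. The agents may disagree about which arm is best, so the learner looks for a fair distribution $p$ over the arms. Agent $i$ values such a distribution at $u_i(p)=\sum_j p_j\mu_{i,j}$.

The standard formalization of proportional fairness for public decisions is the \emph{core}~\cite{FGM16,FMS18,ABM19}. A coalition $S$ of agents is entitled to a fraction $|S|/N$ of the probability mass, and $p$ is in the core if no coalition can spend its entitlement in a way that all its members prefer. Any maximizer of the Nash social welfare $\nsw(p)=\prod_i u_i(p)$ is in the core, provided that the maximum is positive. Hossain et al.\ therefore measured regret by the loss in Nash social welfare. They left open whether such regret bounds control the violation of the underlying fairness guarantees, and proposed bounding the total violation directly.

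A small loss in Nash social welfare says little about the core. Suppose that half of the agents get reward $1$ from the first of two arms, the other half get reward $1$ from the second, and all other rewards are $0$. A learner who always pulls the first arm loses only $2^{-N}$ per round. Yet every agent in the second half gets $1/2$ less than her coalition could secure. One can replace the product by the geometric mean, but then the optimal regret grows as $T^{1-1/N}$~\cite{ZVL24}, which is essentially linear once $N\ge\log T$. These bounds thus leave it unclear whether a large population can be treated fairly while its preferences are being learned.

We study the core directly. The \emph{core violation} of $p$ is the largest gain that some coalition can secure for all its members:
\[
v(p)=\max_{\emptyset\ne S\subseteq[N]}\ \max_{q}\ \min_{i\in S}\left(\frac{|S|}{N}\,u_i(q)-u_i(p)\right).
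\]
This is the additive approximation to the core of Fain et al.~\cite{FMS18}. The \emph{core regret} of a learner who uses distribution $p^t$ in round $t$ is $\sum_{t\le T}v(p^t)$. For $N=1$, it is the classical regret. Unfairness in one round cannot be offset in another.

A large population cannot always be polled after each decision. We therefore allow the learner to observe the rewards of only $m$ agents of her choice in each round. The original model is the case $m=N$.

\subsection{Our Results}

If all agents have the same mean rewards, the problem is a classical bandit problem with $m$ samples per pull. This gives a lower bound of $\Omega(\sqrt{KT/m}+K)$ on the core regret (Proposition~\ref{prop:lower}). We show that arbitrary disagreement among the agents leaves the leading term unchanged, up to the logarithmic factors hidden by $\Ot$.

Our first algorithm, Listen-Until-Served, observes \emph{one} reward per round and has core regret $\Ot(\sqrt{KT})$ (Theorem~\ref{thm:one}). The bound does not depend on $N$, even through a logarithm. It protects all $2^N-1$ coalitions, although when $N\gg T$ most agents are never heard. The same method learns an approximate core outcome over a hypothesis class of VC dimension $d$ from $\Ot(d/\eps^2)$ examples in total, however many agents there are (Corollary~\ref{cor:vc}).

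Our second algorithm, Anchor-and-Correct, has core regret $\Ot(\sqrt{KT/m}+K^2N/m)$ for every $m$ (Theorem~\ref{thm:many}). In the original model, this is
\[
\Ot\left(\sqrt{KT/N}+K^2\right).
\]
Up to logarithmic factors, this is the minimax rate whenever $T\ge NK^3$, and for all $N$ and $T$ when $K$ is fixed. The algorithm solves only concave programs. In the original model, it also has Nash social welfare regret $\Ot(\sqrt{NKT}+NK^2)$, whose leading term matches the efficient algorithm of Jones et al.~\cite{JNN23}.

For comparison, one could maximize the Nash social welfare of an entrywise upper confidence bound on $\mu$. The first-order condition then bounds the core violation by the confidence width, which gives core regret $\Ot(\sqrt{KT})$ from all $NT$ rewards. Our results say that $T$ of these rewards suffice for this rate, and that the others buy a further factor of $\sqrt N$.

Both results require certifying fairness to a finer accuracy than we can estimate the agents' individual preferences. The certificate gives agent $i$ the unknown weight $1/u_i(p)$, and so it is most sensitive to the agents whose rewards are rarest. The first algorithm obtains these weights from waiting times, without estimating them. The second estimates them in such a way that the errors of different agents cancel, even though $p$ depends on the same data.

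\subsection{Related Work}

For the Nash social welfare regret, Hossain et al.~\cite{HMS21} proved a bound of $\Ot(\min\{NK,\sqrt N K^{3/2}\}\sqrt T)$. Jones et al.~\cite{JNN23} improved it to $\Ot(\sqrt{NKT}+NK)$ with an efficient algorithm and to $\Ot(\sqrt{KT}+N^2K)$ with an inefficient one. Both papers use independence across agents to reduce the dependence on $N$. Zhang et al.~\cite{ZVL24} settled the dependence on $T$ for the geometric mean. Manupriya et al.~\cite{MHJG25} maximize total reward subject to guarantees for individual agents, which they violate by $\Ot(T^{3/4})$. Caiata et al.~\cite{CBL26} study a core defined through the probability placed on each agent's favorite arms, with bounds that depend on the smallest reward gap. We are not aware of earlier minimax rates for the violation of the core in MA-MAB.

Yang et al.~\cite{YLGK24} obtain approximate core stability in the online allocation of private goods, where values are seen before each decision. Halpern et al.~\cite{HKPTW23} and Kehne~\cite{Keh26} find proportional committees from sampled voters who report their approvals exactly. Chaudhury et al.~\cite{CLKLM22} propose the core as a goal for federated learning. Multi-distribution learning instead minimizes the largest error of any agent, and needs $\widetilde\Theta((d+N)/\eps^2)$ examples~\cite{HJZ22,ZZCDL24,Peng24}.

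We use several known ideas. Shifting all utilities by a constant appears in the smooth Nash welfare of Fain et al.~\cite{FMS18}. Listen-Until-Served combines Hedge~\cite{FS97} with a bonus like that of Exp3.P~\cite{ACFS02}. Estimating a reciprocal by a waiting time also underlies geometric resampling~\cite{NB13}. Our safe policies extend inverse gap weighting and its analysis in phases~\cite{AL99,AHKLLS14,SX22} to many agents. The linear term in Anchor-and-Correct resembles the gradient correction of Shamir et al.~\cite{SSZ14}.

\section{Preliminaries}\label{sec:prelim}

There are $N\ge1$ agents and $K\ge2$ arms. Rewards lie in $[0,1]$ and are independent across agents and pulls. The reward of agent $i$ from arm $j$ has a fixed distribution with mean $\mu_{i,j}$. A \emph{policy} is a point $p$ of the simplex $\Delta^K$, and $u_i(p)=\mu_i\cdot p$. Angle brackets always denote an average over the agents:
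\[
\avg{y_i}=\frac1N\sum_{i=1}^N y_i .
\]
Logarithms are natural, and failure probabilities $\delta$ lie in $(0,1/2]$.

\paragraph{Algorithms:} In round $t$, the algorithm picks a policy $p^t$, and an arm is drawn from it. The algorithm sees this arm, selects at most $m$ agents, and sees their rewards. Here $1\le m\le N$.

\paragraph{Regret:} We bound a quantity that dominates the core violation. The \emph{subsidy} of a policy is the amount that must be added to every utility for the first-order condition of the Nash social welfare to hold:
\[
\sigma(p)=\inf\left\{s>0:\ \avg{\frac{\mu_{i,j}}{u_i(p)+s}}\le1\text{ for all }j\in[K]\right\}.
\]
We write $R^T=\sum_{t\le T}\sigma(p^t)$. Our upper bounds are for $R^T$ and our lower bound is for the core regret, so by the next lemma each applies to both.

\begin{lemma}\label{lem:subsidy}
Every policy $p$ satisfies $0\le v(p)\le\sigma(p)\le1$ and $\max_q\nsw(q)-\nsw(p)\le2N\sigma(p)$. If all rows of $\mu$ are equal, then $v(p)=\sigma(p)=\max_j\mu_{1,j}-u_1(p)$.
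\end{lemma}
\begin{proof}
Taking $S=[N]$ and $q=p$ gives $v(p)\ge0$, and taking $s=1$ gives $\sigma(p)\le1$. Let $s>\sigma(p)$. By linearity, $\avg{u_i(q)/(u_i(p)+s)}\le1$ for every policy $q$. If $v(p)>s$, then for some $S$ and $q$ this ratio exceeds $N/|S|$ at every $i\in S$, a contradiction.

The AM--GM inequality gives $\nsw(q)\le\prod_i(u_i(p)+s)\le\nsw(p)+(1+s)^N-1$, and $\min\{1,(1+s)^N-1\}\le2Ns$. For equal rows, the value of $\sigma(p)$ is immediate, and the coalition $[N]$ attains it.
\end{proof}

\paragraph{Safe policies:} A policy $\pi$ with positive entries is \emph{$\eps$-safe} if
\begin{equation}\label{eq:safe}
\avg{\frac{\mu_{i,j}+\eps/(2K\pi_j)}{u_i(\pi)+10\eps}}\le1\qquad\text{for all }j\in[K].
\end{equation}
Such a policy has subsidy at most $10\eps$. It also explores: it can neglect an arm only if the first-order condition for that arm has a lot of slack. The uniform policy is $\frac15$-safe.

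\paragraph{Phases:} Each of our algorithms is built from a routine that turns a $2\eps$-safe policy $\pi$ into an $\eps$-safe policy, for any $\eps\le1/10$. Within a routine, we write
\[
r_j=\frac{\eps}{K\pi_j}.
\]
Then $r\cdot\pi=\eps$, and the assumption on $\pi$ reads
\begin{equation}\label{eq:input}
\avg{\frac{\mu_{i,j}+r_j}{u_i(\pi)+20\eps}}\le1\qquad\text{for all }j\in[K].
\end{equation}
In particular, $r_j\le3$. To run a routine \emph{in phases}, we start from the uniform policy. In phase $k=1,2,\ldots$, we apply the routine to the latest policy, with accuracy $\eps_k=2^{-k}/5$, failure probability $2^{-k}\delta$, and fresh data. This does not require knowing $T$.

\begin{lemma}\label{lem:phases}
Let $J\ge2$, $A\ge1/J$, $B\ge0$, and $\omega\in\{0,1\}$. Suppose that for all $\eps\le1/10$ and $\delta'$, with $L=\log(J/(\eps\delta'))$, a routine takes $\Theta(L(A/\eps^2+B/\eps))$ rounds. Suppose that on a $2\eps$-safe input, with probability at least $1-\delta'$, it returns an $\eps$-safe policy and incurs total subsidy $O(L^{1+\omega}(A/\eps+B))$. If it is run in phases, then with probability at least $1-\delta$, for all $T$,
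\[
R^T=O\left(\sqrt{AT}\log^{\frac12+\omega}(JT/\delta)+B\log^{2+\omega}(JT/\delta)\right).
\]
\end{lemma}
\begin{proof}
With probability at least $1-\delta$, every phase succeeds. Phase $k$ has $L_k=\Theta(k+\log(J/\delta))$. Let round $T$ lie in phase $k$. If $k\ge2$, the length of phase $k-1$ shows that $T=\Omega(L_kA/\eps_k^2)$. Hence $k$ and $L_k$ are $O(\log(JT/\delta))$, and $L_kA/\eps_k=O(\sqrt{ATL_k})$. The first $k$ phases incur $O(L_k^{1+\omega}(A/\eps_k+kB))$ in total, as required. If $k=1$, then $T=O(L_1(A+B))$, and so $R^T\le T=O(\sqrt{ATL_1}+BL_1)$.
\end{proof}

For a given horizon $T\ge 2$, taking $\delta=1/T$ turns such a bound into a bound on $\E[R^T]$.

\section{Listen-Until-Served}\label{sec:listen}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{Options $\calH$, accuracy $\eps$, scale $\rho$, bonus functions $\psi_h$, query budget $n$}
$G_h\gets0$ for all $h\in\calH$\;
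\For{sessions $s=1,2,\ldots$}{
 Let $w^s$ be the distribution on $\calH$ with $w^s_h\propto(1+\eps/16)^{G_h}$\;
 Draw an agent uniformly at random\;
 \Repeat{a coin with success probability $w^s\cdot Z$ succeeds}{
  Query this agent and receive $Y$\;
  $Z_h\gets\big(Y_h+\rho\,\psi_h(w^s)+\rho\,\eps\big)/3$ and $G_h\gets G_h+Z_h$ for all $h\in\calH$\;
  \lIf{$n$ queries have been made}{\Return $\bar w=(w^1+\cdots+w^s)/s$}
 }
}
\caption{Listen-Until-Served}\label{alg:listen}
\end{algorithm}

Suppose that rewards are binary, and that we keep asking the same agent until she reports a reward of $1$. Under policy $p$, we listen to agent $i$ for $1/u_i(p)$ rounds on average. This is exactly her weight in the first-order condition of the Nash social welfare. A single-agent learner that is fed all the reports therefore sees each agent with the right weight.

Algorithm~\ref{alg:listen} develops this idea in a general query model. There is a finite set $\calH$ of \emph{options}, and there are parameters $\eps,\rho\in(0,1]$. A query to agent $i$ returns a fresh draw from a fixed distribution of vectors $Y\in[0,1]^\calH$, with $\E Y_h=\rho\,\nu_{i,h}$ and $\nu_{i,h}\in[0,2]$. The coordinates of $Y$ may be dependent. Each option also has a known \emph{bonus} $\psi_h(w)\in(0,1]$, where $w$ is a distribution on $\calH$. We require that each $\psi_h$ is log-convex and that $w\cdot\psi(w)\le\eps$ for all $w$.

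\subsection{Useful Lemmas}

We first bound the total reward in a session. This reward is correlated with the coin that ends the session.

\begin{lemma}\label{lem:session}
Draw independent copies $(Z_t,P_t)$ of a pair $(Z,P)\in[0,1]^2$ with $\E P>0$, and stop after step $t$ with probability $P_t$. Let $S$ be the sum of all the $Z_t$ drawn, and let $\zeta=\E Z/\E P$. For every real $\lambda$ with $(e^\lambda-1)\zeta<1$,
\[
\E e^{\lambda S}\le\frac1{1-(e^\lambda-1)\zeta}.
\]
\end{lemma}
\begin{proof}
Let $F$ be the right-hand side, so that $F-1=(e^\lambda-1)\zeta F$. The numbers $F-1$ and $e^{\lambda Z}-1$ never have opposite signs, so $e^{\lambda Z}(F-1)\ge F-1$. By convexity, $e^{\lambda Z}\le1+(e^\lambda-1)Z$. Hence
\[
\E\left[e^{\lambda Z}\big(P+(1-P)F\big)\right]\le F\big(1+(e^\lambda-1)\E Z\big)-(F-1)\E P=F .
\]
Consider the process that equals $Fe^{\lambda(Z_1+\cdots+Z_t)}$ while we have not stopped and $e^{\lambda S}$ once we have. It is a nonnegative supermartingale starting at $F$. We stop almost surely, so Fatou's lemma completes the proof.
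\end{proof}

The next lemma is the main step. If many agents are poorly served, then sessions are long and few of them fit in the budget. In that case, however, a subsidy of $\eps$ creates a lot of slack in the first-order condition. The same quantity governs both effects, and they cancel.

\begin{lemma}\label{lem:listen}
Let $L=\log((|\calH|+2)/\delta)$ and $n\ge1250L/(\rho\eps^2)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:listen} satisfies
\[
\avg{\frac{\nu_{i,h}+\psi_h(\bar w)}{\nu_i\cdot\bar w+3\eps}}\le1\qquad\text{for all }h\in\calH.
\]
\end{lemma}
\begin{proof}
For the analysis, let the sessions continue forever. Put $\alpha=\eps/16$ and $\eta=\log(1+\alpha)\ge\alpha/2$. For session $s$, define
\[
\nu^s_{i,h}=\nu_{i,h}+\psi_h(w^s)+\eps,\qquad a^s_i=\nu_i^s\cdot w^s,\qquad
W^s=\avg{\frac1{a_i^s+\eps/2}},\qquad \Gamma^s_h=\avg{\frac{\nu^s_{i,h}}{a_i^s+\eps/2}}.
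\]
Both $\nu^s_{i,h}$ and $a_i^s$ lie in $[\eps,4]$. In particular, $a_i^s+\eps/2\le2(a^s_i-4\alpha)$. Let $n^s$ be the number of queries in the session, and let $S^s_h$ be the increase in $G_h$.

\medskip\noindent\textbf{One session:} If agent $i$ is drawn, then $Z_h$ has mean $\rho\nu^s_{i,h}/3$ and the stopping probability has mean $\rho a_i^s/3$. Apply Lemma~\ref{lem:session} to $Z_h$ with $\lambda=\pm\eta$, and to the constant $\rho/3$ with $\lambda=\eta$. Averaging over $i$, we obtain, conditionally on the earlier sessions,
\begin{align*}
\E\sum_h w_h^se^{\eta S_h^s}&\le1+\alpha\avg{\frac{a^s_i}{a^s_i-4\alpha}}\le\exp\left(\alpha+\tfrac12\alpha\eps W^s\right),\\
\E\, e^{-\eta S^s_h}&\le1-\alpha\avg{\frac{\nu^s_{i,h}}{a^s_i+\alpha a_i^s+\alpha\nu^s_{i,h}}}\le\exp\left(-\alpha\Gamma^s_h\right),\\
\E\, e^{\eta\rho n^s/3}&\le1+\alpha\avg{\frac1{a^s_i-\alpha}}\le\exp\left(2\alpha W^s\right).
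\end{align*}

\medskip\noindent\textbf{All sessions:} Dividing each random variable by its bound and multiplying over sessions gives $|\calH|+2$ nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-\delta$, none of them ever exceeds $e^L$. Assume this event. Let $M$ be the session containing the $n$-th query, and let $G_h$ be the value at the end of that session. Sums over $s$ range over $s\le M$.

The product of the variables $\sum_hw^s_he^{\eta S^s_h}$ telescopes to $\sum_he^{\eta G_h}/|\calH|$. So the first two bounds give, for every $h$,
\begin{equation}\label{eq:hedge}
\alpha\sum_s\Gamma_h^s-L\ \le\ \eta G_h\ \le\ 2L+\alpha M+\frac{\alpha\eps}2\sum_sW^s .
\end{equation}
Since $\sum_sn^s\ge n$, the third bound gives
\begin{equation}\label{eq:length}
\sum_sW^s\ge\frac{\rho n}{12}-\frac{8L}\eps\ge\frac{96L}{\eps^2}.
\end{equation}
Combining \eqref{eq:hedge} and \eqref{eq:length},
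\[
\sum_s\avg{\frac{\nu_{i,h}+\psi_h(w^s)}{a_i^s+\eps/2}}=\sum_s\left(\Gamma^s_h-\eps W^s\right)\le M-\frac\eps2\sum_sW^s+\frac{48L}\eps\le M .
\]

\medskip\noindent\textbf{Averaging:} We have $a_i^s+\eps/2\le\nu_i\cdot w^s+3\eps$. Sums and products of log-convex functions are log-convex, so $w\mapsto(\nu_{i,h}+\psi_h(w))/(\nu_i\cdot w+3\eps)$ is convex. The claim follows from Jensen's inequality.
\end{proof}

\subsection{Analysis of Listen-Until-Served}

Lemma~\ref{lem:listen} concerns only the average of the iterates, whereas core regret is charged in every round. We therefore never play the iterates. We keep playing the safe policy $\pi$ and simulate the queries by importance weighting. This is affordable only for policies that $\pi$ explores well, and we must show that the restriction loses nothing.

The routine is as follows. Let
\[
Q=\{q\in\Delta^K:\ r\cdot q\le100\eps\},\qquad b=0.06\,r,\qquad\rho=\frac1{101K}.
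\]
Let $\calH$ be the set of vertices of $Q$. There are at most $K^2$ vertices, each supported on at most two arms. A distribution $w$ on $\calH$ defines the policy $p(w)=\sum_{q\in\calH}w_q\,q$. To query an agent, play $\pi$ for one round, observe the arm $j$ and her reward $X$, and return $Y$ as below. The bonuses are given alongside:
\[
Y_q=\rho\left(\frac{q_j}{\pi_j}X+b\cdot q\right),\qquad\qquad\psi_q(w)=\sum_{k\in[K]}q_k\,\frac{\eps}{Kp_k(w)+\eps}.
\]
Run Algorithm~\ref{alg:listen} with $n=\lceil1250\log((K^2+2)/(\eps\delta))/(\rho\eps^2)\rceil$. Put $\bar p=p(\bar w)$, and return the policy $\pi'$ with $\pi'_j=(1-\eps)\bar p_j+\eps/K$. Each round takes $O(K^2)$ arithmetic operations.

\begin{theorem}\label{thm:one}
Run in phases, Listen-Until-Served observes one agent's reward per round. For every $N$, with probability at least $1-\delta$, it satisfies $R^T=O\big(\sqrt{KT\log(KT/\delta)}\big)$ for all $T$.
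\end{theorem}
\begin{proof}
Every round of the routine has subsidy at most $20\eps$. By Lemma~\ref{lem:phases} with $J=A=K$ and $B=\omega=0$, it suffices to show that $\pi'$ is $\eps$-safe with probability at least $1-\delta$.

Each $q\in Q$ has $q_j/\pi_j\le100K$ and $b\cdot q\le6\eps<1$. So $Y_q\in[0,1]$ and $\nu_{i,q}=(\mu_i+b)\cdot q\le2$. The bonuses are log-convex, lie in $(0,1]$, and satisfy $w\cdot\psi(w)\le\eps$. Assume the conclusion of Lemma~\ref{lem:listen}, and define
\[
c_i=(\mu_i+b)\cdot\bar p+3\eps\le u_i(\bar p)+9\eps,\qquad W=\avg{\frac1{c_i}},\qquad
\Gamma_j=\avg{\frac{\mu_{i,j}+b_j+\eps/(K\bar p_j+\eps)}{c_i}}.
\]
The lemma says that $\Gamma\cdot q\le1$ at every vertex of $Q$, and hence on all of $Q$.

\medskip\noindent\textbf{The constraint is slack at $\bar p$:} Let $a_i=u_i(\pi)+20\eps$. Since $\pi\in Q$, we have $\avg{u_i(\pi)/c_i}\le1$. Averaging \eqref{eq:input} with weights $\bar p_j$ gives $\avg{(c_i-9\eps+r\cdot\bar p)/a_i}\le1$. For each agent,
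\[
\frac{u_i(\pi)}{c_i}+\frac{c_i}{a_i}\ge2\sqrt{\frac{u_i(\pi)}{a_i}}\ge\frac{2u_i(\pi)}{a_i}=2-\frac{40\eps}{a_i}.
\]
Adding the two averages therefore gives $(r\cdot\bar p-49\eps)\avg{1/a_i}\le0$. That is, $r\cdot\bar p\le49\eps$.

\medskip\noindent\textbf{Extending to all arms:} Let $\mathbf e_j$ be the policy that always pulls arm $j$. If $r_j\le50\eps$, then $\mathbf e_j\in Q$ and $\Gamma_j\le1$. Otherwise, let $\theta=50\eps/r_j<1$. Then $(1-\theta)\bar p+\theta\mathbf e_j\in Q$. Since $\Gamma\cdot\bar p\ge1-3\eps W$, we get
\[
\theta\,\Gamma_j\le1-(1-\theta)(1-3\eps W)\le\theta+3\eps W .
\]
As $3\eps/\theta=b_j$, in both cases $\Gamma_j\le1+b_jW$. Equivalently,
\[
\avg{\frac{\mu_{i,j}+\eps/(K\bar p_j+\eps)}{c_i}}\le1 .
\]
Finally, $K\bar p_j+\eps\le2K\pi'_j$ and $c_i\le u_i(\pi')+10\eps$. So $\pi'$ satisfies \eqref{eq:safe}.
\end{proof}

This proof does not use independence between the rewards of different agents in the same round.

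Lemma~\ref{lem:listen} also applies to supervised learning. Let each agent $i$ have her own distribution over labeled examples. Her utility for a binary classifier $h$ is its accuracy $\nu_{i,h}$ on this distribution. Define the core violation of a distribution over classifiers as before, with classifiers in place of arms.

\begin{corollary}\label{cor:vc}
Consider a class of VC dimension $d\ge1$, and let $\eps\le1/2$. A learner who can request examples from agents of her choice can find, with probability at least $1-\delta$, a distribution over the class with core violation at most $3\eps$. She needs $O\big((d\log(1/\eps)+\log(1/\delta))/\eps^2\big)$ examples in total, regardless of $N$.
\end{corollary}
\begin{proof}
Let $L=d\log(1/\eps)+\log(1/\delta)$. Draw $O(L/\eps^2)$ examples from the uniform mixture of the agents' distributions. We apply the $\eps$-net theorem~\cite{BEHW89} to symmetric differences, under its usual measurability conditions. With probability at least $1-\delta/2$, any two classifiers that agree on this sample disagree with probability at most $\eps^2$ under the mixture. Let $\calH$ contain one classifier for each labeling of the sample that the class realizes. By Sauer's lemma, $\log|\calH|=O(L)$.

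Run Algorithm~\ref{alg:listen} with $\rho=1$, $\psi_h\equiv\eps$, and failure probability $\delta/2$. A query draws one example and records which classifiers label it correctly. Let $c_i=\nu_i\cdot\bar w+3\eps\in[3\eps,3]$. If $h'\in\calH$ represents a classifier $h$, then Lemma~\ref{lem:listen} gives
\[
\avg{\frac{\nu_{i,h}}{c_i}}\le\avg{\frac{\nu_{i,h'}}{c_i}}+\frac{\eps^2}{3\eps}\le\avg{\frac{\nu_{i,h'}+\eps}{c_i}}\le1 .
\]
The argument of Lemma~\ref{lem:subsidy} now bounds the core violation by $3\eps$.
\end{proof}

\section{Anchor-and-Correct}\label{sec:anchor}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{A $2\eps$-safe policy $\pi$, accuracy $\eps$, failure probability $\delta$}
Set $n$ and $b$ as in \eqref{eq:params}, and play $\pi$ for $8gn$ rounds\;
Estimate $\hat\mu$ from the first $\lceil n\pi_j\rceil$ samples of each arm $j$\;
\tcp{Anchor}
Find $\beta>0$ and $x=\argmax_{q\in\Delta^K}\ \avg{\log\big((\hat\mu_i+b)\cdot q\big)}+\beta\sum_j\log q_j$ such that\newline
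\hspace*{1em}$K\beta=\eps\avg{1/c_i}$, where $c_i=(\hat\mu_i+b)\cdot x$\;
\tcp{Correct}
\For{$\tau=1,\ldots,n$}{
 Estimate $\tilde\mu$ from the first $\lceil n\pi_j+\tau x_j\rceil$ samples of each arm $j$ not used in $\hat\mu$\;
 $\ell_j\gets\avg{(\hat\mu_{i,j}-\tilde\mu_{i,j})/c_i}$ for each arm $j$\;
 $p^{(\tau)}\gets\argmax_{q\in\Delta^K}\ \avg{\log\big((\tilde\mu_i+b)\cdot q\big)}+\ell\cdot q+\beta\sum_j\log q_j$\;
 Play $p^{(\tau)}$ for $4g$ rounds\;
}
\Return $p^{(n)}$\;
\caption{Anchor-and-Correct (one phase)}\label{alg:anchor}
\end{algorithm}

We now use $m$ rewards per round to gain a factor of $\sqrt m$. Let $g=\lceil N/m\rceil$. A \emph{sample} of an arm consists of one reward for each agent. We assemble it from $g$ successive pulls of that arm, so in the original model every pull gives a sample. Estimates are empirical means.

The quantity $\avg{\mu_{i,j}/u_i(p)}$ is an average over agents. For a fixed $p$, independent errors in its terms should largely cancel. But $p$ is chosen using the data, and a union bound over a cover of the simplex would cost a factor of $\sqrt K$. Algorithm~\ref{alg:anchor} avoids this loss in two steps. It first computes an \emph{anchor} $x$. We show that the utilities at $x$ are close to those at $\pi$, which were fixed before the data were drawn. This controls the errors in the numerators. It then measures the denominators again with new data. The linear term $\ell$ keeps the corrected policy close to $x$, so that these data are collected on the arms that matter and have little influence on the policy.

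The parameters are
\begin{equation}\label{eq:params}
L=C\log\frac{NK}{\eps\delta},\qquad
n=\left\lceil\frac L{\kappa^2}\left(\frac K{N\eps^2}+\frac{K^2}\eps\right)\right\rceil,\qquad
b_j=3\eps+\gamma r_j,\qquad\gamma=10^{-4}.
\end{equation}
Here $\kappa\in(0,1)$ is a sufficiently small absolute constant, and $C$ is a sufficiently large constant chosen after $\kappa$. In Section~\ref{sec:anchor-lemmas}, the constants hidden by $O(\cdot)$ depend on neither.

Both objectives are strictly concave and are maximized in the interior of the simplex. The first maximizer is continuous in $\beta$, and $\eps\avg{1/c_i}$ stays in a compact subinterval of $(0,\infty)$. So a suitable $\beta$ exists and can be located by bisection. As in earlier work, we treat the optimization steps as exact. If a required sample is not yet available, the routine plays $\pi$ for its remaining rounds and returns $\pi$. We count this as a failure.

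\subsection{Useful Lemmas}\label{sec:anchor-lemmas}

We use two standard inequalities. The first follows from the relative entropy form of Hoeffding's bound~\cite{Hoe63}, since the relative entropy between Bernoulli distributions with means $y$ and $z$ is at least $(\sqrt y-\sqrt z)^2$. The second is Bernstein's inequality for vectors~\cite[Theorem~3.4]{Pin94}.

\begin{proposition}\label{prop:conc}
Each of the following holds with probability at least $1-2e^{-L}$.
\begin{enumerate}
\item[(a)] The average $y$ of $k$ independent variables in $[0,1]$ with mean $z$ satisfies $(\sqrt y-\sqrt z)^2\le L/k$.
\item[(b)] If independent mean-zero vectors have Euclidean norms at most $M$, and their expected squared norms add up to at most $V$, then their sum has norm at most $2\sqrt{VL}+ML$.
\end{enumerate}
\end{proposition}

Imagine that an infinite sequence of samples of each arm is drawn at the start of the phase. All estimates and policies in Algorithm~\ref{alg:anchor} are functions of these sequences. We analyze these functions first, and check afterwards that the samples arrive in time. Write $\hat\xi=\hat\mu-\mu$ and $\tilde\xi=\tilde\mu-\mu$. By \eqref{eq:params},
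\begin{equation}\label{eq:n}
\frac L{n\pi_j}\le h_j:=\frac{\kappa^2r_j}K,\qquad\qquad\frac L{Nn}\le\frac{\kappa^2\eps^2}K .
\end{equation}
Proposition~\ref{prop:conc}(a) shows that, except with probability $2NKe^{-L}$, for all $i$ and $j$,
\begin{equation}\label{eq:entry}
\big(\sqrt{\hat\mu_{i,j}}-\sqrt{\mu_{i,j}}\big)^2\le h_j,\qquad\text{and hence}\qquad|\hat\xi_{i,j}|\le2\sqrt{\mu_{i,j}h_j}+h_j .
\end{equation}
The variance of a reward is at most its mean, and $L/(Nn\pi_j)\le\kappa^2\eps r_j$. So for \emph{fixed} weights $z_i\in[0,1/\eps]$, Proposition~\ref{prop:conc}(b) shows that, except with probability $2Ke^{-L}$, for all $j$,
\begin{equation}\label{eq:fixed}
\abs{\avg{\hat\xi_{i,j}z_i}}\le2\kappa\sqrt{\eps\avg{\mu_{i,j}z_i^2}r_j}+\kappa^2r_j\le\kappa\eps\avg{\mu_{i,j}z_i^2}+2\kappa r_j .
\end{equation}
For each $\tau$, conditionally on $\hat\mu$, both statements also hold for $\tilde\mu$.

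Put $a_i=u_i(\pi)+21\eps$ and $W_a=\avg{1/a_i}\ge1/4$. For a vector $c\in[\eps,\infty)^N$, we measure the distance from $a$ by
\[
D_i=\frac{a_i}{c_i}+\frac{c_i}{a_i}-2=\frac{(a_i-c_i)^2}{a_ic_i},\qquad D=\avg{D_i}.
\]
If one of the ratios $a_i/c_i$ and $c_i/a_i$ is at least $2$, then $D_i$ is at least a quarter of that ratio. Splitting into cases according to the ratio gives, for every $R\ge2$,
\begin{equation}\label{eq:compare}
\frac\eps{c_i}\le\frac{R\eps}{a_i}+\frac{4D_i}R,\qquad
\frac\eps{a_i}\le\frac{R\eps}{c_i}+\frac{4D_i}R,\qquad
\frac{\eps a_i}{c_i^2}\le\frac{4\eps}{a_i}+4D_i .
\end{equation}

Let $\mathcal E$ be the event that \eqref{eq:entry} holds and that \eqref{eq:fixed} holds for $z_i=1/(a_i+K\eps)$. This one choice of weights controls all others.

\begin{lemma}\label{lem:uniform}
On $\mathcal E$, for every $c\in[\eps,\infty)^N$ and every arm $j$,
\[
\abs{\avg{\frac{\hat\xi_{i,j}}{c_i}}}=O(\kappa)\left(\eps\avg{\frac{\mu_{i,j}}{c_i^2}}+r_j\Big(W_a+\frac D\eps\Big)\right).
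\]
\end{lemma}
\begin{proof}
Let $w_i=1/c_i$ and $\theta_i=|w_i-z_i|/(w_i+z_i)$. By \eqref{eq:entry} and the AM--GM inequality,
\begin{equation}\label{eq:swap}
|\hat\xi_{i,j}|\,|w_i-z_i|\le\kappa\eps\,\mu_{i,j}(w_i+z_i)^2+\kappa r_j\frac{\theta_i^2}{K\eps}+\kappa r_j(w_i+z_i).
\end{equation}
We bound the terms on the right. First,
\[
\theta_i\le\frac{|a_i-c_i|}{a_i+c_i}+\frac{K\eps}{a_i+K\eps},\qquad\text{so}\qquad\frac{\theta_i^2}{K\eps}\le\frac{D_i}\eps+\frac2{a_i}.
\]
Second, \eqref{eq:compare} with $R=2$ gives $w_i+z_i\le3/a_i+2D_i/\eps$. Third,
\[
\eps\mu_{i,j}z_i^2\le4\eps\mu_{i,j}w_i^2+2r_jD_i/\eps .
\]
This is clear if $z_i\le2w_i$. Otherwise $c_i>2a_i$, so $D_i\ge1/2$. Also, $\eps z_i\le1/K$ and $\mu_{i,j}z_i\le1/\pi_j$, so $\eps\mu_{i,j}z_i^2\le r_j/\eps$.

Now average \eqref{eq:swap} over the agents, add \eqref{eq:fixed}, and apply the three bounds together with $W_a\ge1/4$.
\end{proof}

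From here on, $c$ is the vector computed by the algorithm. Define
\[
W=\avg{\frac1{c_i}}=\frac{K\beta}\eps,\qquad V_j=\avg{\frac{\mu_{i,j}}{c_i^2}},\qquad E_j=\eps V_j+r_jW .
\]
We can tolerate an error of $O(\kappa)E_j$ for arm $j$. The subsidy absorbs its first part, and the bonus $b_j$ absorbs its second. The first-order condition for the anchor is
\begin{equation}\label{eq:foc-x}
\avg{\frac{\hat\mu_{i,j}+b_j}{c_i}}+\frac\beta{x_j}=1+\eps W\qquad\text{for all }j,
\end{equation}
where the constant on the right is found by averaging with weights $x_j$.

\begin{lemma}\label{lem:anchor}
On $\mathcal E$, we have $r\cdot x\le\eps/\gamma$ and $W\ge1/2$. Moreover, $\big|\big\langle\hat\xi_{i,j}/c_i\big\rangle\big|=O(\kappa)E_j$ for all $j$.
\end{lemma}
\begin{proof}
Since $b_j\ge\eps$, \eqref{eq:foc-x} gives $\avg{\hat\mu_{i,j}/c_i}\le1$. Apply Lemma~\ref{lem:uniform} and average with weights $\pi_j$. Using $r\cdot\pi=\eps$ and the third inequality in \eqref{eq:compare}, we get
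\begin{equation}\label{eq:one}
\avg{\frac{a_i}{c_i}}-21\eps W=\avg{\frac{u_i(\pi)}{c_i}}\le1+O(\kappa)(\eps W_a+D).
\end{equation}
Next, $1/(a_i-\eps)\ge1/a_i+\eps/a_i^2$, so \eqref{eq:input} implies
\[
\avg{\frac{\mu_{i,j}}{a_i}}+\eps\avg{\frac{\mu_{i,j}}{a_i^2}}+r_jW_a\le1 .
\]
Apply Lemma~\ref{lem:uniform} to the vector $a$, whose distance from itself is $0$. For small $\kappa$, it follows that $\avg{(\hat\mu_{i,j}+b_j)/a_i}\le1+(3\eps-r_j/2)W_a$. Averaging with weights $x_j$,
\begin{equation}\label{eq:two}
\avg{\frac{c_i}{a_i}}\le1+\Big(3\eps-\frac{r\cdot x}2\Big)W_a .
\end{equation}
By \eqref{eq:compare} with $R=168$, we have $21\eps W\le3528\,\eps W_a+D/2$. Adding \eqref{eq:one} and \eqref{eq:two} therefore gives, for small $\kappa$,
\[
\frac D4+\frac{r\cdot x}2\,W_a\le3532\,\eps W_a .
\]
Thus $r\cdot x\le\eps/\gamma$ and $D=O(\eps W_a)$. It follows that $c_i\le1+4\eps$, so $W\ge1/2$. The second inequality in \eqref{eq:compare}, with a constant $R$ large enough that $4D/R\le\eps W_a/2$, gives $W_a=O(W)$. The last claim now follows from Lemma~\ref{lem:uniform}.
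\end{proof}

We turn to the denominators.

\begin{lemma}\label{lem:correct}
Fix $\hat\mu$ for which $\mathcal E$ holds, and fix $\tau\in[n]$. Let $p=p^{(\tau)}$ and $\lambda=\eps n/\tau$. With probability at least $1-O(NKe^{-L})$, for all $j$ we have $p_j\ge x_j/2$ and
\[
\avg{\frac{\mu_{i,j}+\eps/(2Kp_j)}{u_i(p)+10\lambda}}\le1 .
\]
\end{lemma}
\begin{proof}
Assume that $\tilde\mu$ satisfies \eqref{eq:entry}, and that it satisfies \eqref{eq:fixed} for the weights $1/c_i$. We add $2K$ further events below. Define
\[
\tilde c_i=(\tilde\mu_i+b)\cdot x,\qquad d_i=(\tilde\mu_i+b)\cdot p,\qquad f_i=(\mu_i+b)\cdot p,\qquad\norm y_c^2=\avg{y_i^2/c_i^2}.
\]
The first-order condition for $p$ is
\begin{equation}\label{eq:foc-p}
\avg{\frac{\tilde\mu_{i,j}+b_j}{d_i}}+\ell_j+\frac\beta{p_j}=1+\ell\cdot p+\eps W\qquad\text{for all }j.
\end{equation}

\medskip\noindent\textbf{The policy stays near the anchor:} The function $(\sqrt y-\sqrt z)^2$ is convex and positively homogeneous in $(y,z)$, and hence subadditive. So \eqref{eq:entry} gives, for every policy $q$,
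\begin{equation}\label{eq:hell}
\Big(\sqrt{(\hat\mu_i+b)\cdot q}-\sqrt{(\mu_i+b)\cdot q}\Big)^2\le\frac{\kappa^2\,r\cdot q}K,
\end{equation}
and likewise for $\tilde\mu$. Take $q=x$, and recall that $r\cdot x=O(\eps)$ and $c_i\ge3\eps$. We obtain $(\sqrt{c_i}-\sqrt{\tilde c_i})^2=O(\kappa^2\eps/K)$. Consequently $\tilde c_i=(1\pm O(\kappa))c_i$ and $\norm{c-\tilde c}_c^2=O(\kappa^2\beta)$. The bound for $\hat\mu$ alone also gives
\begin{equation}\label{eq:dom}
x_j\mu_{i,j}\le u_i(x)\le2c_i .
\end{equation}

By the definition of $\ell$, the left side of \eqref{eq:foc-x} equals $\avg{(\tilde\mu_{i,j}+b_j)/c_i}+\ell_j+\beta/x_j$. Subtract \eqref{eq:foc-x} from \eqref{eq:foc-p}, multiply by $p_j-x_j$, and sum over $j$. The right sides disappear, and we are left with
\begin{equation}\label{eq:stable}
\beta\sum_j\frac{(p_j-x_j)^2}{p_jx_j}=\avg{\frac{(d_i-\tilde c_i)(c_i-d_i)}{c_id_i}}
\le\avg{\frac{(\sqrt{c_i}-\sqrt{\tilde c_i})^2}{c_i}}=O(\kappa^2\beta).
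\end{equation}
The inequality uses $d_i+c_i\tilde c_i/d_i\ge2\sqrt{c_i\tilde c_i}$. For small $\kappa$, it follows that $p_j/x_j\in[1/2,2]$ for all $j$, and then that
\begin{equation}\label{eq:ltwo}
\sum_j(p_j/x_j-1)^2=O(\kappa^2).
\end{equation}
In particular, $d_i=(1\pm O(\kappa))c_i$ and $r\cdot p\le2\eps/\gamma$.

The second expression in \eqref{eq:stable} is nonnegative, which means that
\[
\avg{\frac{(c_i-d_i)^2}{c_id_i}}\le\avg{\frac{(c_i-\tilde c_i)(c_i-d_i)}{c_id_i}}.
\]
By Cauchy--Schwarz, $\norm{c-d}_c=O(\norm{c-\tilde c}_c)$. Applying \eqref{eq:hell} to $\tilde\mu$ with $q=p$ compares $d$ and $f$. Altogether,
\begin{equation}\label{eq:close}
d_i,f_i=(1\pm O(\kappa))c_i,\qquad\norm{c-d}_c^2+\norm{d-f}_c^2+\norm{f-c}_c^2=O(\kappa^2\beta).
\end{equation}

\medskip\noindent\textbf{Errors in the numerators:} By \eqref{eq:fixed} and $W\ge1/2$, we have $\big|\big\langle\tilde\xi_{i,j}/c_i\big\rangle\big|=O(\kappa)E_j$. With Lemma~\ref{lem:anchor}, this gives $|\ell_j|=O(\kappa)E_j$. Since $\sum_jp_jE_j=\eps\avg{u_i(p)/c_i^2}+(r\cdot p)W=O(\eps W)$, we also have $|\ell\cdot p|=O(\kappa)\eps W$. By \eqref{eq:entry}, \eqref{eq:close}, and Cauchy--Schwarz,
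\[
\avg{|\tilde\xi_{i,j}|\,\Big|\frac1{d_i}-\frac1{c_i}\Big|}=O\Big(\sqrt{h_jV_j}\,\norm{c-d}_c+h_jW\Big)=O(\kappa)E_j,
\]
where we used $h_j\le\kappa^2r_j$ and $\beta\le\eps W$. Substituting into \eqref{eq:foc-p}, and using $\avg{1/d_i}\ge W/2$,
\[
\avg{\frac{\mu_{i,j}}{d_i}}+\frac{3\eps+\gamma r_j}2\,W+\frac\beta{p_j}\le1+\eps W+O(\kappa)\big(\eps V_j+r_jW+\eps W\big).
\]
For small $\kappa$, the multiple of $W$ on the left exceeds that on the right. Further, replacing $d_i$ by $d_i+\eps$ lowers the first term by at least $\eps V_j/6$. Therefore
\begin{equation}\label{eq:num}
\avg{\frac{\mu_{i,j}}{d_i+\eps}}+\frac\beta{p_j}\le1 .
\end{equation}

\medskip\noindent\textbf{Errors in the denominators:} Fix $j$. Let $y_i=\mu_{i,j}/(c_i+2\lambda)^2$ and $U=\avg{y_i}$. These do not depend on $\tilde\mu$. Since $\lambda\ge\eps$ and the reciprocal is convex,
\[
\frac1{d_i+\eps}\ge\frac1{d_i+\lambda}\ge\frac1{f_i+2\lambda}+\frac{\lambda-(d_i-f_i)}{(f_i+2\lambda)^2}.
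\]
Together with \eqref{eq:num} and $f_i\le2c_i$, this gives
\begin{equation}\label{eq:den}
\avg{\frac{\mu_{i,j}}{f_i+2\lambda}}+\frac\beta{p_j}+\frac{\lambda U}4\le1+\avg{\frac{\mu_{i,j}(d_i-f_i)}{(f_i+2\lambda)^2}}.
\end{equation}
By \eqref{eq:dom} and \eqref{eq:close}, the last average differs from $\avg{y_i(d_i-f_i)}$ by at most
\[
O(1)\avg{\frac{\mu_{i,j}\,|d_i-f_i|\,|f_i-c_i|}{c_i^3}}=O\Big(\frac{\norm{d-f}_c\norm{f-c}_c}{x_j}\Big)=O\Big(\frac{\kappa^2\beta}{x_j}\Big).
\]
Define $Z\in\mathbb R^K$ by $Z_k=x_k\big\langle y_i\tilde\xi_{i,k}\big\rangle$. By \eqref{eq:ltwo}, for small $\kappa$,
\begin{equation}\label{eq:Z}
\avg{y_i(d_i-f_i)}=\sum_k\frac{p_k}{x_k}Z_k\le\Big|\sum_kZ_k\Big|+\norm Z_2 .
\end{equation}
The right side no longer involves $p$.

The vector $Z$ is a sum of independent mean-zero vectors, one for each reward used in $\tilde\mu$, and each has at most one nonzero coordinate. Arm $k$ contributes at least $\tau x_k$ samples. By \eqref{eq:dom}, $y_i\le1/(\lambda x_j)$ and $y_iu_i(x)\le4/x_j$. So Proposition~\ref{prop:conc}(b) applies to both $Z$ and $\sum_kZ_k$, with
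\[
M=\frac1{N\tau\lambda x_j},\qquad V=\sum_k\frac{x_k\avg{y_i^2\mu_{i,k}}}{N\tau}\le\frac{4U}{N\tau x_j}.
\]
Now $\tau\lambda=\eps n$ and $\eps/K\le2\beta$. Hence \eqref{eq:n} gives $ML\le2\kappa^2\beta/x_j$ and $VL\le8\kappa^2\lambda U\beta/x_j$. Except with probability $4e^{-L}$, the right side of \eqref{eq:Z} is therefore $O(\kappa)(\lambda U+\beta/x_j)$. We assume this for every $j$.

For small $\kappa$, \eqref{eq:den} now yields
\[
\avg{\frac{\mu_{i,j}}{f_i+2\lambda}}+\frac{3\beta}{4p_j}\le1 .
\]
By \eqref{eq:close}, $\avg{1/(f_i+2\lambda)}\le\frac32W=\frac{3K\beta}{2\eps}$. So $\avg{(\mu_{i,j}+\eps/(2Kp_j))/(f_i+2\lambda)}\le1$. Finally, $b\cdot p\le5\eps$, and hence $f_i+2\lambda\le u_i(p)+10\lambda$.
\end{proof}

\subsection{Analysis of Anchor-and-Correct}

\begin{theorem}\label{thm:many}
Let $1\le m\le N$. Run in phases, Anchor-and-Correct observes at most $m$ rewards per round. With probability at least $1-\delta$, for all $T$,
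\[
R^T=O\left(\sqrt{\frac{KT}m}\,\log^{3/2}\frac{NKT}\delta+\frac{NK^2}m\,\log^3\frac{NKT}\delta\right).
\]
In particular, for $m=N$, the core regret is $\Ot(\sqrt{KT/N}+K^2)$ and the Nash social welfare regret is $\Ot(\sqrt{NKT}+NK^2)$.
\end{theorem}
\begin{proof}
Consider one phase with a $2\eps$-safe input. Except with probability $O(NKne^{-L})$, the event $\mathcal E$ holds and the conclusion of Lemma~\ref{lem:correct} holds for every $\tau$. Condition on sample sequences with these properties. The policies $p^{(\tau)}$ are then fixed, and we may draw the arms for all $12gn$ rounds independently in advance.

Before step $\tau$, the expected number of pulls of arm $j$ is at least $g(8n\pi_j+2(\tau-1)x_j)$. Since $\pi_j\ge\eps/(3K)$, we have $n\pi_j\ge L\ge2$. By the Chernoff bound, the number of pulls is at least half of its expectation, except with probability $e^{-L}$. In that case, the number of complete samples is at least
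\[
4n\pi_j+\tau x_j-2\ \ge\ \lceil n\pi_j\rceil+\lceil n\pi_j+\tau x_j\rceil .
\]
So all samples arrive in time, except with probability $Kne^{-L}$. The total failure probability is $O(NKne^{-L})$. Since $n=O(\kappa^{-2}LK^2/\eps^2)$, this is at most the failure probability allowed for the phase once $C$ is large enough.

On success, Lemma~\ref{lem:correct} with $\tau=n$ says that the output is $\eps$-safe. It also gives $\sigma(p^{(\tau)})\le10\eps n/\tau$. The total subsidy in the phase is thus at most
\[
8gn\cdot20\eps+4g\sum_{\tau=1}^n\frac{10\eps n}\tau=O(g\eps nL).
\]
Apply Lemma~\ref{lem:phases} with $J=NK$, $A=gK/N\le2K/m$, $B=gK^2\le2NK^2/m$, and $\omega=1$. The last sentence of the theorem follows from Lemma~\ref{lem:subsidy}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The matching lower bound needs no disagreement among the agents. Its proof is the classical argument of Auer et al.~\cite{ACFS02}, with $m$ observations per pull.

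\begin{proposition}\label{prop:lower}
Let $1\le m\le N$ and $T\ge K\ge2$. For every algorithm that observes at most $m$ rewards per round, there is an instance in which all rows of $\mu$ are equal and $\E\sum_{t\le T}v(p^t)=\Omega(\sqrt{KT/m}+K)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:subsidy}, the core regret on such instances is the classical regret. We prove the two terms separately.

Let $\theta=\frac18\sqrt{K/(mT)}$. In instance $0$, all rewards are Bernoulli with mean $1/2$. In instance $j\in[K]$, the means of arm $j$ are raised to $1/2+\theta$. Let $n_j$ be the number of pulls of arm $j$. The relative entropy of the history in instance $0$ with respect to that in instance $j$ is at most $4m\theta^2\,\E_0n_j$. By Pinsker's inequality and concavity,
\[
\frac1K\sum_j\E_jn_j\le\frac1K\sum_j\left(\E_0n_j+T\theta\sqrt{2m\,\E_0n_j}\right)\le\frac TK+T\theta\sqrt{\frac{2mT}K}\le\frac{3T}4 .
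\]
So in some instance $j$, the expected regret $\theta(T-\E_jn_j)$ is at least $\frac1{32}\sqrt{KT/m}$.

Next, let a uniformly random arm always give reward $1$ to everyone, and let the other arms give $0$. Until it pulls this arm, the algorithm behaves as it would if all rewards were $0$. So it pulls the arm within the first $t$ rounds with probability at most $t/K$. Its expected regret is at least $\sum_{t\le K}(1-t/K)=(K-1)/2$.
\end{proof}

\section{Discussion}

In the original model of Hossain et al., the core can be learned faster when there are more agents, and the classical single-agent rate needs only one reward per round. Several questions remain.

\emph{Lower-order terms.} For $m=N$, our additive term is $K^2$ while the lower bound has $K$. We have not determined the minimax rate when $T<NK^3$ and $K$ is large. For $1<m<N$, Theorem~\ref{thm:many} has the optimal leading term, but its additive term grows with $N/m$. A natural conjecture is that the rate is $\widetilde\Theta(\sqrt{KT/m}+K)$ for all $m\le N$ and $T\ge K$. We have made no attempt to optimize constants.

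\emph{Correlated rewards.} The gain in Theorem~\ref{thm:many} relies on independence across agents, which is part of the original model. If all agents may receive the same realized reward, then additional observations carry no information and the lower bound becomes $\Omega(\sqrt{KT})$. Theorem~\ref{thm:one} still applies. Under arbitrary correlation, the minimax core regret is therefore $\widetilde\Theta(\sqrt{KT})$ for all $m$, $N$, and $T\ge K$.

\emph{Richer decisions.} Lemma~\ref{lem:listen} depends only logarithmically on the number of options, but our passage from that lemma to regret uses the structure of the simplex. It would be interesting to know whether contextual bandits and reinforcement learning also admit core regret at their single-agent rates.

\emph{Incentives.} Listen-Until-Served gives more attention to agents who report low rewards. We have assumed truthful reports, and we do not know what can be guaranteed when agents report strategically.

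\end{document}
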